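# How Many Control Terms Does Guided Flow Matching Need? Sharp Bounds for Exact Gaussian-Path Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-control guidance steers a flow model toward high reward while paying a quadratic running cost. To save computation, the asynchronous version of OC-Flow acts at only $n$ times, and D-Flow acts at only one. We determine the worst-case price of this restriction, measured as the excess running cost of the optimal output at a given reward level. We work with the exact flow matching field of the linear Gaussian path, with data radius $R$ and terminal noise $\sigma$, and treat each control term as a jump. To guarantee a fixed factor $\kappa>1$ as $R/\sigma\to\infty$, a deterministic schedule needs $(1+o(1))\log(R/\sigma)/\log\kappa$ terms, and this many suffice in every dimension. Randomization replaces $\log\kappa$ by the solution $h$ of
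$$e^{h}\,\frac{\tanh(h/4)}{h/4}=\kappa .$$
A single example shows that no schedule does better, even one tuned to the prior, seed and reward. In contrast, piecewise-constant controls can require $\Omega(R/\sigma)$ pieces, already in dimension three. These examples use specially chosen seeds, but a Gaussian prior forces logarithmically many terms from every seed. The upper bounds extend to heat-kernel flows on products of SO(3), under a Lipschitz bound on the first half of the trajectory.

## 1 Introduction and related work

A pre-trained flow model (Lipman et al., 2023) can be guided without retraining by differentiating a reward through its ODE. D-Flow (Ben-Hamu et al., 2024) optimizes the initial noise, and FlowGrad (Liu et al., 2023) optimizes perturbations along the trajectory. OC-Flow (Wang et al., 2024) unifies the two as an optimal control problem with running cost $\frac12\int_0^1\|\theta_t\|^2dt$. Its asynchronous scheme divides time into $n$ blocks and applies a control in the first sub-step of each. The stated runtime is proportional to $n$, and $n=1$ corresponds to D-Flow. The scheme is justified by a small-step expansion, which does not say how small $n$ can be or where the terms belong.

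Later work reduces the cost of guidance through receding horizons (Webber et al., 2026) or flow maps (Huang et al., 2026). The closest guarantee we know is due to Khalafi et al. (2026, Lemma 1). They prove an additive $O(1/n)$ objective gap on a uniform Euler grid, with a constant that depends on Lipschitz and feasibility parameters. Siami et al. (2018) approximate controllability Gramians multiplicatively by sparse weighted schedules, but for linear systems and with a number of actuations that grows with dimension. Geometric time grids are familiar in unguided sampling (see Wainwright, 2026), where the concern is integration error. We know of no earlier lower bound on the number of control terms for flow guidance.

This paper shows how far the asynchronous scheme can be improved for exact Gaussian-path fields. Write $H=\log(R/\sigma)$.

1. **Logarithmically many terms suffice.** With $n\sim H/h$ terms, a geometric schedule asymptotically loses at most a factor $e^h$. A random shift lowers this to $\Psi(h)=e^h\tanh(h/4)/(h/4)$ in expectation. The bounds hold for every seed, reward and dimension (Theorem 1).

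2. **Both factors are optimal in the worst case.** Four data points in the plane force $e^h$ on any schedule fixed in advance (Theorem 2). One finitely supported prior, with one seed and one target, forces $\Psi(h)$ on all schedules at once (Theorem 3).

3. **Jumps are exponentially more economical than constant pieces.** For a double-helix prior, a suitable seed and a linear reward, piecewise-constant controls need $\Omega(R/\sigma)$ pieces to come within a constant factor of the optimum (Theorem 6).

4. **The upper bounds carry over to SO(3)** for heat-kernel paths, assuming a Lipschitz bound only for $t\le 1/2$ (Theorem 7).

Two ingredients are borrowed. The first is the posterior-covariance formula for the Jacobian of the velocity, which Gao et al. (2023) use to bound forward and reversed flow maps and which also underlies the analysis of D-Flow. The second is the random shift of a geometric sequence, a standard device in online algorithms (Kao et al., 1996).

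## 2 Preliminaries

**Euclidean flow matching.** Fix $\sigma\in(0,1)$ and $R>\sigma$, and let $\sigma_t=1-(1-\sigma)t$. The path is $X_t=tX_1+\sigma_tX_0$, with independent $X_1\sim p_{\rm data}$ and $X_0\sim N(0,I)$. Its exact velocity is
$$f_t(x)=\frac{\dot\sigma_t}{\sigma_t}x+\frac1{\sigma_t}\mathbb E[X_1\mid X_t=x].$$
Let $\mathcal P_R$ consist of the priors, in any dimension, that are supported in a ball of radius $R$ or are Gaussian with covariance $\preceq R^2I$.

**Continuous control.** Fix a seed $x_0$. For the dynamics $\dot x_t=f_t(x_t)+\theta_t$, define the *energy* of an output $x$ as
$$c(x)=\inf\Big\{\int_0^1\|\theta_t\|^2dt:\ x_1=x\Big\}.$$
The OC-Flow problem with reward $\Phi$ is to maximize $\alpha\Phi(x)-\frac12c(x)$.

**Asynchronous control.** A *schedule* $S$ consists of times $0\le t_1<\dots<t_n\le1$ and weights $\omega_i>0$. The state jumps by $\xi_i$ at time $t_i$ and otherwise follows $f$. Put
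$$c_S(x)=\min\Big\{\sum_i\|\xi_i\|^2/\omega_i:\ x_1=x\Big\}.$$
If $\xi_i=\omega_i\theta_i$, the stationary points of $\alpha\Phi-\frac12\sum_i\|\xi_i\|^2/\omega_i$ satisfy $\theta_i=\alpha\nabla_{x_{t_i}}\Phi$. These are the fixed points of the OC-Flow update. In the limit of fine sub-steps, and after rescaling $\alpha$, the scheme of Wang et al. is the schedule with $t_i=(i-1)/n$ and equal weights.

**Overhead.** A *task* is a prior in $\mathcal P_R$, a seed, and a nonempty closed target $E$ that excludes the unguided output. One should think of $E$ as the set where the reward reaches a required level. Write $c(E)=\inf_Ec$ and $c_S(E)=\min_Ec_S$. The schedule outputs a minimizer $x_S$ of $c_S$ on $E$, and its *overhead* is
$$c(x_S)/c(E)\ge1 .$$
This compares the output with the best one by OC-Flow's own measure of faithfulness to the prior. Multiplying all weights by a constant does not change it. All our bounds hold for every choice of minimizer.

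## 3 Control terms in Euclidean space

Introduce the clock $\lambda=t/\sigma_t\in[0,\Lambda]$, where $\Lambda=1/\sigma$, and set $y=x/\sigma_t$ and $u=\sigma_t\theta$. Since $d\lambda=dt/\sigma_t^2$, the control problem becomes
$$\frac{dy}{d\lambda}=m_\lambda(y)+u,\qquad \int_0^1\|\theta\|^2dt=\int_0^\Lambda\|u\|^2d\lambda. \tag{1}$$
Here $m_\lambda(y)$ is the mean of the posterior proportional to $e^{\lambda\langle y,a\rangle-\lambda^2\|a\|^2/2}p_{\rm data}(da)$. Its Jacobian is $\lambda$ times the posterior covariance, so
$$0\preceq\nabla m_\lambda\preceq\lambda R^2I. \tag{2}$$
In these coordinates a schedule has times $\lambda_i=t_i/\sigma_{t_i}$ and weights $w_i=\omega_i/\sigma_{t_i}^2$. We use them from now on. All proofs are in the appendix.

### 3.1 Geometric schedules

By (2), the flow never contracts. A control can therefore be replaced by an earlier jump, and a jump by an earlier control, without increasing total displacement. This leads to the schedule $S(h,V)$ with
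$$\lambda_i=\tau_0e^{(i-1-V)h}\quad(1\le i\le n),\qquad w_1=\lambda_1,\qquad w_i=\lambda_i-\lambda_{i-1}\quad(i\ge2),$$
where times $\lambda_i\ge\Lambda$ are dropped.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\tau_0=\sqrt{\log(1+\varepsilon)}/R$. The following hold for every prior in $\mathcal P_R$, every seed and every $x$.*

*(a) If $h=\log(\Lambda/\tau_0)/n$ and $S=S(h,0)$, then*
$$c(x)\le c_S(x)\le(1+\varepsilon)e^h\,c(x).$$

*(b) If $n\ge2$, $h=\log(\Lambda/\tau_0)/(n-1)$ and $S=S(h,V)$ with $V$ uniform on $[0,1]$, then*
$$c(x)\le c_S(x),\qquad \mathbb E\,c_S(x)\le(1+\varepsilon)\Psi(h)\,c(x).$$

*On every task, the overhead in (a) is at most $(1+\varepsilon)e^h$, and the expected overhead in (b) is at most $(1+\varepsilon)\Psi(h)$.*

### 3.2 Matching lower bounds

A rare data point acts as a *gate*: the trajectory can enter its basin cheaply only if it is pushed before a deadline. Placing that deadline at the end of a gap in the schedule gives the first lower bound.

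**Theorem 2.** *Let $\varepsilon\in(0,1)$ and let $S$ be any schedule with $n$ terms. Each bound below is attained on some task in $\mathbb R^2$ whose prior has at most four atoms.*

*(a) If $S$ has no time in $(\tau',\tau'')$, where $10^5/(\varepsilon^3R)\le\tau'<\tau''\le\Lambda$, the overhead is at least $(1-\varepsilon)\tau''/\tau'$.*

*(b) With $M=\max\{10^5\varepsilon^{-3},\sqrt{2H+3}\}$, the overhead is at least $(1-\varepsilon)\big(R/(M\sigma)\big)^{1/n}$.*

A schedule that knows the deadline escapes this example. To defeat all schedules, we arrange many rare points into a moving *wall* from which the trajectory must keep retreating. Each jump then has to pay in advance for the whole gap that follows it.

**Theorem 3.** *For all $h,\varepsilon>0$ there is $H_0$ with the following property. If $H\ge H_0$, there is a single task, with a finitely supported prior in dimension $O_{h,\varepsilon}(H)$, on which every schedule with at most $H/h$ terms has overhead at least $\Psi(h)-\varepsilon$.*

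The function $\Psi$ increases from $1$ to $\infty$, since $(\log\Psi)'=1-\frac1h+\frac1{2\sinh(h/2)}\ge\frac12$. Letting $H\to\infty$ and then $\varepsilon\to0$ in Theorems 1–3 gives the exact leading constants.

**Corollary 4.** *Fix $\kappa>1$ and let $R/\sigma\to\infty$. The least number of terms that guarantees overhead at most $\kappa$ on every task is:*

- *$(1+o(1))\,H/\log\kappa$ for a deterministic schedule chosen before the task;*
- *$(1+o(1))\,H/\Psi^{-1}(\kappa)$ for a random schedule chosen before the task, with the guarantee in expectation;*
- *$(1+o(1))\,H/\Psi^{-1}(\kappa)$ for a schedule chosen with full knowledge of the task.*

Thus, to leading order and in the worst case, full knowledge of the task is worth no more than one random shift.

The seeds in Theorems 2 and 3 are adversarial. The logarithmic order is needed even without that freedom.

**Proposition 5.** *There are a Gaussian prior in $\mathcal P_R$ and a linear reward such that, for every seed and every level above the unguided reward, every $n$-term schedule has overhead at least $H/(169n)$.*

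### 3.3 Piecewise-constant controls

The usual way to reduce a control to $n$ vectors is to hold it constant on $n$ intervals. This can be exponentially worse than jumping. The reason is that (2) lets the co-state rotate many times while losing little length, and a constant control averages the rotation away.

**Theorem 6.** *If $R/\sigma\ge4$, there is a task in $\mathbb R^3$, with a compactly supported prior and a half-space target $E$, such that the following holds for every $n$. Any control $\theta$ that reaches $E$ and is constant on each of $n$ intervals partitioning $[0,1]$ satisfies*
$$\int_0^1\|\theta_t\|^2dt\ \ge\ \frac1{32}\sqrt{\frac{R}{\sigma n}}\;c(E).$$

The comparison with jumps is fair. The proof of Theorem 1 converts the $n$ jumps into an ordinary control with the same output and energy at most $c_S$.

### 3.4 Practical schedule and connection to other methods

In the original coordinates, the deterministic schedule spaces its times equally in $\log(t/\sigma_t)$. Its weights are $\omega_1=t_1\sigma_{t_1}$ and $\omega_i=(1-e^{-h})t_i\sigma_{t_i}$ for $i\ge2$. For example, $256\times256$ color images with entries in $[-1,1]$ have $R\le444$. With $\sigma=10^{-3}$ and $\varepsilon=0.1$, Theorem 1(a) guarantees overhead below $2$ with $24$ terms.

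Theorem 2(a) also covers existing schedules. Optimizing the seed alone, with a quadratic penalty on its displacement, has worst-case overhead $\Omega(R/\sigma)$. The uniform grid has $\lambda_n\le n-1$, so it leaves the gap $(n,\Lambda)$ whatever its weights.

| Control family | Worst-case number of terms for a fixed factor $\kappa$ |
|---|---|
| Jumps on the uniform grid ($R\ge1$, $\sigma\to0$) | $\Omega(1/\sigma)$ |
| Piecewise constant, any breakpoints | $\Omega(R/\sigma)$ |
| Jumps, best deterministic schedule | $(1+o(1))H/\log\kappa$ |
| Jumps, best random or tuned schedule | $(1+o(1))H/\Psi^{-1}(\kappa)$ |

## 4 Control terms on SO(3)

Let $G$ be a finite product of copies of SO(3) with its bi-invariant metric. For a constant $b>0$, consider the heat-kernel path $p_t=\exp(b^2\sigma_t^2\Delta/2)\,p_{\rm data}$. It is transported by $f_t=-b^2\sigma_t\dot\sigma_t\nabla\log p_t$. Controls act by $\dot x=f_t(x)+x\theta_t$ and jumps by $x\mapsto x\exp\xi$, with $\theta_t$ and $\xi$ in the Lie algebra. Define $c$ and $c_S$ as before.

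**Theorem 7.** *Suppose $\nabla f_t\preceq LI$ for $t\in[0,\frac12]$, where $L\ge0$. Then Theorem 1 holds for this flow with $\tau_0=\log(1+\varepsilon)/(2L+4)$.*

Hence $O(\log((L+2)/\sigma))$ terms achieve any fixed overhead $\kappa>1$, with no further dependence on the number of rotations.

## 5 Conclusions and discussion

For exact Gaussian-path flows, moving the terms of asynchronous OC-Flow from a uniform to a geometric grid reduces their required number from polynomial to logarithmic in $1/\sigma$. Corollary 4 shows that, after a random shift, no choice of times or weights improves even the leading constant.

These results concern global optimizers and exact ODE integration. They do not bound the work needed to find an optimizer, and a learned field need not satisfy (2). We leave open the sharp constants for a random Gaussian seed. On SO(3) we prove only upper bounds, and we do not cover the geodesic paths used in peptide design.

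## Appendix A: Proofs of the upper bounds

### A.1 Proof of Theorem 1

Let $\psi_{s,s'}$ be the uncontrolled flow of (1) from time $s$ to time $s'$. By (2) and Grönwall's inequality,
$$\|D\psi_{s,s'}\|\le1\quad(s'\le s),\qquad \|D\psi_{s,s'}\|^2\le1+\varepsilon\quad(s\le s'\le\tau_0). \tag{3}$$

**From jumps to a control.** Suppose the $i$-th jump takes $z$ to $z+\zeta$. On $[\lambda_i-w_i,\lambda_i]$ follow the path
$$y(\lambda)=\psi_{\lambda_i,\lambda}\Big(z+\frac{\lambda-\lambda_i+w_i}{w_i}\,\zeta\Big).$$
It starts at the state after the previous jump, or at the seed if $i=1$, and ends at $z+\zeta$. By (3) its control has norm at most $\|\zeta\|/w_i$, so its energy is at most $\|\zeta\|^2/w_i$. Concatenating these paths gives $c\le c_S$.

**From a control to jumps.** Let $u$ have trajectory $y$ and output $x$. Put $g=\|u\|$, extended by zero beyond $\Lambda$. Extend the formula for $\lambda_i$ to all $i\in\mathbb Z$, and let $I_i=[\lambda_i,\lambda_{i+1})$ and $G_i=\int_{I_i}g$.

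The curve $z_i(\lambda)=\psi_{\lambda,\lambda_i}(y(\lambda))$ has derivative $D\psi_{\lambda,\lambda_i}u$. At time $\lambda_i$, jump to $z_i(\min\{\lambda_{i+1},\Lambda\})$. By induction, the state before this jump is $z_i(\lambda_i)$ for $i\ge2$ and $z_1(0)$ for $i=1$, and the output is $x$. By (3), the jump has size at most $G_i$ for $i\ge2$, and at most $\sqrt{1+\varepsilon}\sum_{j\le1}G_j$ for $i=1$.

We have $|I_i|=e^hw_i$ for $i\ge2$, and $\sum_{j\le1}|I_j|=e^hw_1$. Cauchy–Schwarz for the first jump therefore gives
$$c_S(x)\le(1+\varepsilon)e^h\sum_{i\in\mathbb Z}\frac{G_i^2}{|I_i|}. \tag{4}$$
Since $G_i^2/|I_i|\le\int_{I_i}g^2$, part (a) follows.

For (b), apply Cauchy–Schwarz with the weight $\lambda^{1/2}$, as in the Schur-test proof of Hardy's inequality:
$$\frac{G_i^2}{|I_i|}\le\frac{\int_{I_i}\lambda^{-1/2}d\lambda}{|I_i|}\int_{I_i}\lambda^{1/2}g^2\,d\lambda=\int_{I_i}\frac{2\sqrt{\lambda/\lambda_i}}{e^{h/2}+1}\,g^2\,d\lambda .$$
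For fixed $\lambda$, and $i$ the index with $\lambda\in I_i$, the variable $\log(\lambda/\lambda_i)$ is uniform on $[0,h]$. The coefficient of $g^2$ thus has mean
$$\frac{2}{e^{h/2}+1}\cdot\frac{e^{h/2}-1}{h/2}=\frac{\tanh(h/4)}{h/4}.$$
With (4), this proves (b). The overhead bounds follow from $c(x_S)\le c_S(x_S)\le c_S(x)$ for all $x\in E$. ∎

### A.2 Proof of Theorem 7

Hamilton (1993) proved the following. On a compact manifold with parallel Ricci tensor and nonnegative sectional curvature, a positive solution of $\partial_sq=\Delta q$ on $s>0$ satisfies $\nabla^2\log q\succeq-I/(2s)$. The group $G$ satisfies these hypotheses. Taking $s=b^2\sigma_t^2/2$ gives $\nabla f_t\succeq(\dot\sigma_t/\sigma_t)I$.

Measure tangent vectors at time $t$ by $\|v\|/\sigma_t$. This norm is then nondecreasing along the flow. For $t\le\frac12$ it grows at rate at most $L+2$. Since $t\le\lambda$ and $\tau_0\le\frac12$, both inequalities in (3) hold in these norms.

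In the clock $\lambda$ the control velocity is $\sigma_t^2x\theta_t$. Its norm is $g=\sigma_t\|\theta_t\|$, and $\int g^2d\lambda=\int\|\theta\|^2dt$. Now repeat A.1. In the first step, replace the segment by the geodesic $s\mapsto z\exp(s\xi)$. In the second, bound each jump by the length of the curve $z_i$. ∎

## Appendix B: Proofs of the lower bounds

Trajectories are right-continuous. Let $W(\lambda)=\sum_{\lambda_i\le\lambda}w_i$. Let $P(\lambda)$ be the total size of the input on $[0,\lambda]$, meaning $\int_0^\lambda\|u\|$ or the sum of the jump sizes. If the input has cost $Q$, Cauchy–Schwarz gives
$$P(\lambda)\le\sqrt{Q\lambda}\ \ \text{for controls},\qquad P(\lambda)\le\sqrt{QW(\lambda)}\ \ \text{for jumps}. \tag{5}$$
For a product prior, the coordinates of (1) decouple and their costs add.

### B.1 Gates and walls

Take $k_0$ pairs $(a_k,\beta_k)$ with $a_k\ge2$ and $\beta_k>0$. For a *time unit* $\tau$ and an *amplitude* $N$, consider the prior on $\mathbb R$ proportional to
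$$\delta_0+\sum_ke^{-N^2a_k\beta_k}\,\delta_{Na_k/\tau}.$$
Put $v=y/N$, and measure times and weights in units of $\tau$. Actual costs are then $N^2/\tau$ times the normalized costs. We call $N^2/\tau$ the *price*. Throughout this subsection all quantities are normalized, including the horizon $\Lambda$.

The posterior log-odds of atom $k$ against $0$ are
$$N^2a_k\lambda\,(v-b_k(\lambda)),\qquad b_k(\lambda)=\frac{a_k\lambda}2+\frac{\beta_k}\lambda .$$
The drift of $v$ is the posterior mean of the values $0,a_1,\dots,a_{k_0}$, so it is nonnegative. Call $b=\min_kb_k$ the *boundary*.

**Lemma 8.** *Let $0<\eta\le1$ and $N^2\eta^2>k_0$.*

*(i) If the seed plus the signed cumulative input is at most $b-2\eta$ on $(0,\Lambda]$, then $v\le b-\eta$ on $(0,\Lambda]$.*

*(ii) If $\lambda\ge1$ and $v\ge b(\lambda)+\eta$, the drift is at least $\frac34\min_ka_k$.*

*Proof.* (i) Until the accumulated drift reaches $\eta$, we have $v\le b-\eta$. During that time the drift is at most $\sum_ka_ke^{-N^2a_k\lambda\eta}$. Its integral over $(0,\infty)$ is $k_0/(N^2\eta)<\eta$, so the accumulated drift never reaches $\eta$.

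(ii) Some atom has log-odds at least $2N^2\eta>2>\log3$. Hence $0$ has posterior mass at most $\frac14$. ∎

For $\eta\le\frac16$, $D\ge1$ and $N\ge2/\eta$, a *gate* has the single pair $(Z,Z/2)$ with $Z=8D/\eta^2$. Its boundary is $b(\lambda)=Z+Z(\lambda-1)^2/(2\lambda)$. Its seed is $Z-1+\eta$, and its target is $\mathcal G=\{v(\Lambda)\ge b(\Lambda)\}$. Put $\gamma=(1-3\eta)^2/(1+\eta)\ge1-7\eta$.

**Lemma 9.** *Let $\Lambda\ge1$. An input misses $\mathcal G$ if $P(\lambda)\le1-3\eta$ for $\lambda<1+\eta$ and $P(\lambda)\le D\sqrt\lambda$ for $\lambda\ge1+\eta$. Moreover,*
$$\gamma\le c(\mathcal G)\le1,\qquad c_S(\mathcal G)\le1/W(1).$$

*Proof.* For $\lambda\ge1+\eta$ we have $b(\lambda)-Z\ge Z\lambda\eta^2/8\ge D\sqrt\lambda$. The first claim follows from Lemma 8(i). Together with (5), it gives $c(\mathcal G)\ge\gamma$.

Now apply a nonnegative input of total size $1$ by time $1$, and none afterwards. Then $v(1)\ge b(1)+\eta$. By Lemma 8(ii), $v\ge b+\eta$ persists, because $\frac34Z>\frac12Z\ge b'$. This input can be the control $u=1$ on $[0,1]$, or the jumps $w_i/W(1)$ at the times $\lambda_i\le1$. These give the two upper bounds. ∎

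Fix $h>0$, and define
$$k=\frac{e^h}{e^{h/2}+1},\qquad \varphi(x)=2k(e^{x/2}-1)-k^2(1-e^{-x}).$$
The function $\varphi$ is strictly convex, with $\varphi(0)=0$ and $\varphi(h)=e^h\tanh(h/4)$. So $p=\varphi'(h)$ and $\nu=hp-\varphi(h)$ are positive, and
$$\varphi(x)\ge px-\nu,\qquad p-\nu/h=\Psi(h)/4. \tag{6}$$

**Lemma 10 (wall).** *For all $h,\eta>0$ there are $T\ge2$, finitely many pairs, a seed and a number $N_0$ with the following property. For $N\ge N_0$ and $\Lambda\ge T$, the target $\mathcal F=\{v(\Lambda)\le b(\Lambda)\}$ satisfies:*

*(i) $c(\mathcal F)\le\frac{1+\eta}4\log T$;*

*(ii) $c_S(\mathcal F)\ge(p-\eta)\log T-\nu q$ for every schedule with $q$ times in $(1,T)$ and with $W(\lambda)\le\lambda$ on $[1,\Lambda]$.*

*Proof.* We take $T$ large in terms of $h$ and $\eta$.

**Construction.** Put $D=\sqrt{p\log T}$ and choose $Z>2T(16+4D\sqrt T)$. For $s\in[1,T]$ let
$$a(s)=\frac Zs-\frac3{2\sqrt s},\qquad \beta(s)=\frac{Zs}2-\frac{s^{3/2}}4,\qquad b_s(\lambda)=\frac{a(s)\lambda}2+\frac{\beta(s)}\lambda .$$
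Then $\beta(s)>0$ and $a(s)\ge Z/(2T)$. The formula for $a$ is decreasing on $(0,4T]$.

The function $\lambda\,(b_s(\lambda)-Z+\sqrt\lambda)$ vanishes at $\lambda=s$ and has derivative $\lambda(a(s)-a(\lambda))$. Hence $b_s(\lambda)\ge Z-\sqrt\lambda$ on $(0,4T]$, with equality at $s$. For $\lambda\ge4T$ we have $b_s(\lambda)\ge a(s)\lambda/2\ge Z$.

By compactness, we can choose finitely many values of $s$, including $T$, whose boundary satisfies
$$b(\lambda)\le Z-\sqrt\lambda+1\qquad(1\le\lambda\le T).$$
Take the seed $Z-3$, and take $N_0$ so that Lemma 8 applies with margin $1$. The smallest atom parameter is $a_*=a(T)>16+4D\sqrt T$.

**Proof of (i).** Use $u=-1/(2\sqrt{1+\lambda})$ until time $\min\{4T,\Lambda\}$, and zero afterwards. The seed plus the input equals $Z-2-\sqrt{1+\min\{\lambda,4T\}}\le b-2$. By Lemma 8(i) the target is reached. The energy is at most $\frac14\log(1+4T)$, which proves (i) for large $T$.

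**Proof of (ii).** Take jumps of cost $Q$ that reach $\mathcal F$. We may assume $Q\le p\log T$ and $q\le(p/\nu)\log T$, since otherwise there is nothing to prove. By (5), $P(\lambda)\le D\sqrt\lambda$ on $[1,\Lambda]$.

*Step 1: the trajectory must stay ahead of the wall.* We claim that
$$P(s)\ge\sqrt s-5\quad\text{if } s\in[1,T-1]\text{ and }(s,s+1)\text{ contains no control time}. \tag{7}$$
Suppose not. Then $v(s)>Z+2-\sqrt s$. Since the drift is nonnegative, $v>b+1$ on $[s,s+1)$. The trajectory ends in $\mathcal F$, so $\lambda_*=\inf\{\lambda\ge s:v(\lambda)<b(\lambda)+1\}$ lies in $[s+1,\Lambda]$. Lemma 8(ii) gives
$$v(\lambda_*)\ge Z-3+\tfrac34a_*(\lambda_*-s)-D\sqrt{\lambda_*}.$$
We also have $b(\lambda_*)\le Z+\frac12a_*(\lambda_*-s)$, because $b\le Z$ on $[1,T]$, $b_T(T)\le Z$ and $b_T'\le a_*/2$. Finally, $\lambda_*-s\ge1$ implies $\sqrt{\lambda_*}\le\sqrt T(\lambda_*-s)$. Combining these,
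$$v(\lambda_*)-b(\lambda_*)-1\ge\big(\tfrac14a_*-D\sqrt T\big)(\lambda_*-s)-4>0 .$$
By right-continuity, this contradicts the definition of $\lambda_*$. So (7) holds.

Let $T_1=(\log T)^2$ and $\lambda\in[T_1,T]$. For large $T$ the interval $(\lambda-q-1,\lambda)$ lies in $(1,T)$, so one of its $q+1$ consecutive open unit subintervals has no control time. By (7),
$$P(\lambda-)\ge\sqrt{\lambda-q-1}-5\ge\gamma_T\sqrt\lambda, \tag{8}$$
where $\gamma_T\in(0,1)$ depends only on $T$ and $h$, and $\gamma_T\to1$ as $T\to\infty$.

*Step 2: a dual bound on the cost.* Merge all jumps up to time $T_1$ into one term of size $P(T_1)$ and weight $W(T_1)$. By Cauchy–Schwarz, this does not increase the sum defining $Q$. Let $s_1=T_1$, let $s_2<\dots<s_l$ be the control times in $(T_1,T)$, and let $s_{l+1}=T$. Thus $l\le q+1$. Write $r_i,w_i$ for the corresponding sizes and weights.

Put $x_i=\log(s_{i+1}/s_i)$, $g_i=\gamma_Tk/\sqrt{s_i}$ for $i\le l$, and $g_{l+1}=0$. The inequality $r^2/w\ge2gr-g^2w$ and summation by parts give
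$$Q\ge\sum_{i=1}^l\Big[2(g_i-g_{i+1})P(s_i)-(g_i^2-g_{i+1}^2)W(s_i)\Big].$$
By (8), $P(s_i)=P(s_{i+1}-)\ge\gamma_T\sqrt{s_{i+1}}$. Also $W(s_i)\le s_i$. So the $i$-th term is at least $\gamma_T^2\varphi(x_i)$ for $i<l$. The last term is at least $\gamma_T^2(2ke^{x_l/2}-k^2)\ge\gamma_T^2(\varphi(x_l)-k^2)$. Now (6) yields
$$Q\ge\gamma_T^2\big[p\log(T/T_1)-\nu(q+1)-k^2\big]\ge(p-o(1))\log T-\nu q .$$
The $o(1)$ depends only on $T$ and $h$. This proves (ii) for large $T$. ∎

### B.2 Proof of Theorem 2

**Part (a).** Let $\eta=\varepsilon/14$, $\tau_0=10^5/(\varepsilon^3R)$, $\tau=\tau''/(1+\eta)$ and $K=\tau/\tau'$. If $K<1$, the claimed bound is below $1$, so assume $K\ge1$. Rescale the weights so that $\max_{[\tau_0,\Lambda]}W(\lambda)/\lambda=1$, and let $\tau_*$ attain the maximum.

Put $A=2/(\eta\sqrt{\tau_0})$, and take the product of two gates.

- Gate 1 has time unit $\tau_*$, amplitude $A\sqrt{\tau_*}$ and $D=1$. Its price is $A^2$.
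- Gate 2 has time unit $\tau$, amplitude $A\sqrt{\tau'}/(1-3\eta)$ and $D=\sqrt K$. Its price is $A^2/((1-3\eta)^2K)$.

Both amplitudes are at least $2/\eta$. The nonzero atoms are at most $16/(\eta^3\tau_0)$ and $32/(\eta^3\tau_0)$, so the radius is at most $36/(\eta^3\tau_0)\le R$. Let $E$ be the set of outputs that meet at least one gate's target.

By Lemma 9, the schedule can meet gate 1 at cost at most $A^2$. By (5), jumps of cost at most $A^2$ have total size at most $A\sqrt{\tau'}$ before $\tau''$, and at most $A\sqrt\lambda$ at later times $\lambda$. In the units of gate 2, these bounds imply the hypotheses of Lemma 9, so such jumps miss gate 2.

Hence $x_S$ meets gate 1, and $c(x_S)\ge\gamma A^2$. On the other hand, $c(E)$ is at most the price of gate 2. The overhead is therefore at least
$$\gamma(1-3\eta)^2K=\gamma^2\tau''/\tau'\ge(1-\varepsilon)\tau''/\tau'.$$

**Part (b).** We may assume $M/R<\Lambda$. If $\lambda_1\le M/R$, at most $n-1$ times lie in $(M/R,\Lambda)$. Some gap then has ratio at least $(R\Lambda/M)^{1/n}$, and (a) applies.

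If $\lambda_1>M/R$, take the uniform prior on $(\pm R,0)$ and the seed $0$. The drift is $(R\tanh(\lambda Ry^{(1)}),0)$. For small $\delta>0$, let
$$E=\big\{y^{(1)}(\Lambda)\ge\delta e^{R^2(\Lambda^2-\lambda_1^2)/2}\big\}\cup\big\{y^{(2)}(\Lambda)\ge\delta/2\big\}.$$
By (2), reaching the first set takes jumps of total size at least $\delta$, and so costs at least $\delta^2/W(\Lambda)$. The second set costs $\delta^2/(4W(\Lambda))$. Thus $x_S$ lies in the second set, and $c(x_S)\ge\delta^2/(4\Lambda)$.

Now apply the constant control $2R\delta e^{-R^2\lambda_1^2/2}$ to the first coordinate on $[0,1/R]$. Linearizing at $0$ gives
$$y^{(1)}(\Lambda)\ge2e^{-1/2}\,\delta e^{R^2(\Lambda^2-\lambda_1^2)/2}-O(\delta^2).$$
For small $\delta$ this control reaches $E$, with energy $4R\delta^2e^{-R^2\lambda_1^2}$. Since $R^2\lambda_1^2\ge2H+3$, the overhead is at least $e^{R^2\lambda_1^2}/(16R\Lambda)\ge R/\sigma$. ∎

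### B.3 Proof of Theorem 3

Fix $\eta\le\frac1{20}$, and take $T$ and $N_0$ from Lemma 10. Implied constants below depend only on $h$ and $\eta$. Set
$$\tau_0=\frac HR,\qquad A=\frac{\max\{N_0,2/\eta\}}{\sqrt{\tau_0}},\qquad J=\Big\lfloor\frac{H-\log H}{\log T}\Big\rfloor,\qquad B=\frac{H(\Psi(h)/4-3\eta)}{1+\eta}.$$
For large $H$ we have $J\ge1$ and $B\ge1$.

**The task.** The prior is a product of $O(H)$ coordinates:

- a wall of price $A^2$ and time unit $\tau_0T^j$, for each $0\le j<J$;
- a gate with $D=1$, price $A^2B$ and time unit $\tau$, for $\tau=\Lambda$ and for each $\tau=\tau_0(1+\eta)^j\le\Lambda$ with $j\ge0$.

All amplitudes and horizons satisfy Lemmas 9 and 10. A coordinate with time unit $\tau$ has atoms of size $O(A\sqrt{B/\tau})$. Summing geometric series, the squared radius is $O(A^2B/\tau_0)=O(R^2/H)$, which is at most $R^2$ for large $H$.

Let $F$ be the set of outputs that meet *all* wall targets. Let $E$ be the union of $F$ and the outputs that meet *some* gate target. By Lemma 10(i),
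$$c(E)\le c(F)\le(1+\eta)A^2H/4. \tag{9}$$

**Every schedule chooses a gate.** Let $S$ have at most $H/h$ terms. Rescale its weights so that $\max_{[\tau_0,\Lambda]}W(\lambda)/\lambda=1$, attained at $\tau_*$. Some gate has its time unit in $[\tau_*,(1+\eta)\tau_*]$, so Lemma 9 gives
$$c_S(E)\le(1+\eta)A^2B=A^2H(\Psi(h)/4-3\eta).$$
The windows $(\tau_0T^j,\tau_0T^{j+1})$ are disjoint, and $J\log T=H-O(\log H)$. Summing Lemma 10(ii) and using (6), we obtain for large $H$
$$c_S(F)\ge A^2\big[(p-\eta)J\log T-\nu H/h\big]\ge A^2H(\Psi(h)/4-2\eta).$$
In particular, the unguided output is not in $F$. It also misses every gate, so $E$ is a valid target.

The last two bounds show that $x_S\notin F$. Hence $x_S$ meets a gate, and $c(x_S)\ge\gamma A^2B$. By (9), the overhead is at least
$$\frac{\gamma\,(\Psi(h)-12\eta)}{(1+\eta)^2},$$
which exceeds $\Psi(h)-\varepsilon$ for small $\eta$. ∎

### B.4 Proof of Proposition 5

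Let $d=\lfloor H\rfloor+1$. Take independent centered Gaussian coordinates with standard deviations $s_j=\sigma e^j\le R$, for $0\le j<d$. The drift of $y_j$ is $\lambda s_j^2y_j/(1+\lambda^2s_j^2)$. So $z_j=y_j/\sqrt{1+\lambda^2s_j^2}$ satisfies $z_j'=u_j/\sqrt{1+\lambda^2s_j^2}$. Define
$$G_j=\int_0^\Lambda\frac{d\lambda}{1+\lambda^2s_j^2}\in\Big[\frac\pi{4s_j},\frac\pi{2s_j}\Big],\qquad \rho^{(i)}_j=\frac{w_i}{G_j(1+\lambda_i^2s_j^2)},\qquad \rho=\sum_i\rho^{(i)} .$$
With $q_j=(z_j(\Lambda)-x_{0,j})/\sqrt{G_j}$, Cauchy–Schwarz gives $c=\sum_jq_j^2$ and $c_S=\sum_jq_j^2/\rho_j$.

Use the linear reward $\sum_jz_j(\Lambda)/\sqrt{G_j}$. Its targets have the form $\{\sum_jq_j\ge\delta\}$ with $\delta>0$. Then $c(E)=\delta^2/d$, while the schedule outputs $q=\delta\rho/\|\rho\|_1$. The overhead is $d\|\rho\|_2^2/\|\rho\|_1^2$.

For each $i$ there is a constant $C_i$ such that $\rho^{(i)}_j$ lies between $C_i$ and $4C_i$ times $\min\{s_j,\lambda_i^{-2}s_j^{-1}\}$. This sequence consists of at most two geometric runs, with ratios $e$ and $1/e$. Hence $\|\rho^{(i)}\|_1\le\frac{8}{1-1/e}\|\rho^{(i)}\|_\infty\le13\|\rho^{(i)}\|_2$. All entries are nonnegative, so
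$$\|\rho\|_1^2\le169\,n\sum_i\|\rho^{(i)}\|_2^2\le169\,n\,\|\rho\|_2^2 .$$
The overhead is at least $d/(169n)\ge H/(169n)$. ∎

### B.5 Proof of Theorem 6

Let $r=R/2$, $k=(r\Lambda)^{-2}\le\frac14$ and $\Omega=\sqrt{k(1-k)}\ge1/(2r\Lambda)$. We identify $\mathbb R^2$ with $\mathbb C$, and write $\|\cdot\|_2$ for the norm of $L^2[0,\Lambda]$.

**A rotating co-state.** Define
$$\mu(\lambda)=e^{(-k+i\Omega)r^2\lambda^2/2},\qquad q(\lambda)=\big(\sqrt k-i\sqrt{1-k}\big)\frac{\mu(\lambda)}{|\mu(\lambda)|}.$$
Then $q$ is a unit vector and $\mu'=-\lambda r^2qq^\top\mu$. Also $e^{-1}\le|\mu|^2\le1$, so $\|\mu\|_2^2\ge\Lambda/e$.

**Constant pieces correlate poorly with it.** In the clock $\lambda$, the noise level is $\varsigma(\lambda)=1/(1+(1-\sigma)\lambda)$. A piecewise-constant $\theta$ gives a control $u$ equal to $\varsigma$ times a constant vector on each piece. Write $u_\perp$ for its last two coordinates. We claim that
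$$\Big|\int_0^\Lambda\langle\mu,u_\perp\rangle\Big|\le\Gamma_n\|u\|_2,\qquad \Gamma_n^2=8\sqrt{n\Lambda/r}. \tag{10}$$
Put $\lambda_*=4\sqrt{n\Lambda/r}$ and $\ell=\sqrt{\Lambda/(nr)}\le\lambda_*$. By Cauchy–Schwarz, the left side of (10) is at most
$$\Big(\lambda_*+\sum_I\frac{|\int_I\varsigma\mu|^2}{\int_I\varsigma^2}\Big)^{1/2}\|u\|_2 ,$$
where $I$ runs over the at most $n$ intersections of the pieces with $[\lambda_*,\Lambda]$. If $|I|\le\ell$, its summand is at most $\ell$.

Suppose $|I|>\ell$, and let $s$ be its left endpoint. The phase $\chi=\Omega r^2\lambda^2/2$ satisfies $\chi'\ge2/\ell$ on $I$, and $\varsigma|\mu|/\chi'$ is positive and decreasing. Integration by parts gives $|\int_I\varsigma\mu|\le2\varsigma(s)/\chi'(s)\le\varsigma(s)\ell$. Since $\ell\le s$, we have $\varsigma\ge\varsigma(s)/2$ on $[s,s+\ell]$. So the summand is at most $4\ell$. As $\lambda_*+4n\ell=\Gamma_n^2$, this proves (10).

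**The double helix.** For large $Z$, let $B\in[0,r]$ have density proportional to $e^{-ZB^2/2}$. The prior is the law of
$$\big(B,\ \pm r\,q(\Lambda B/r)\big)\in\mathbb R\times\mathbb R^2,$$
with an independent fair sign. Its radius is at most $\sqrt2\,r\le R$. The seed is $(Zr/\Lambda,0,0)$.

By symmetry, the unguided trajectory stays on the first axis. Its first coordinate stays within $r\Lambda$ of its initial value. Along this trajectory the sign remains fair, and the posterior density of $B$ is proportional to
$$\exp\big(-Z(B-\lambda r/\Lambda)^2/2+O(1)\big),$$
uniformly in $Z$, $B$ and $\lambda$. Hence $\nabla m_\lambda$ is block diagonal there, and its transverse block $A_Z(\lambda)$ converges uniformly to $\lambda r^2q(\lambda)q(\lambda)^\top$ as $Z\to\infty$. The solution of $\mu_Z'=-A_Z\mu_Z$ with $\mu_Z(0)=\mu(0)$ therefore converges uniformly to $\mu$.

**The target.** Let $E=\{\langle\mu_Z(\Lambda),y_\perp(\Lambda)\rangle\ge\delta\}$. The prior has compact support, so $m_\lambda$ has bounded second derivatives. For fixed $Z$, linearization and Grönwall's inequality give
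$$\langle\mu_Z(\Lambda),y_\perp(\Lambda)\rangle=\int_0^\Lambda\langle\mu_Z,u_\perp\rangle+O(\|u\|_2^2). \tag{11}$$
Taking $u_\perp$ proportional to $\mu_Z$ shows that $c(E)\le(1+o(1))\delta^2/\|\mu_Z\|_2^2$ as $\delta\to0$.

Suppose an $n$-piece control reaches $E$ and violates the theorem. Then $\|u\|_2=O(\delta)$ uniformly in $n$. By (10) and (11),
$$\frac{\|u\|_2^2}{c(E)}\ge(1-o(1))\,\frac{\|\mu_Z\|_2^2}{(\Gamma_n+\|\mu_Z-\mu\|_2)^2}.$$
Since $\Gamma_n\ge\Gamma_1$, we can choose $Z$ large and then $\delta$ small, independently of $n$, so that the right side is at least
$$\frac{0.99\,\Lambda}{e\,\Gamma_n^2}=\frac{0.99}{8\sqrt2\,e}\sqrt{\frac{R}{\sigma n}}>\frac1{32}\sqrt{\frac R{\sigma n}} .$$
This is a contradiction. ∎
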